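# Almost logarithmic hardness of correlation clustering and multicut

Claude

*Autonomous unpublished manuscript*

**Abstract**

In correlation clustering we are given a graph with edges labeled "+" or "−", and we seek a partition of the vertices that contradicts as few labels as possible. Complete graphs admit constant factor approximations. On general graphs the problem is equivalent to undirected minimum multicut, where region growing gives a factor $O(\log n)$. We show that the exponent of this logarithm cannot be lowered.

Specifically, for every $\varepsilon>0$, neither problem can be approximated within $(\log n)^{1-\varepsilon}$ in polynomial or even quasi-polynomial time, unless SAT formulas of size $s$ can be decided in randomized time $2^{s^\delta}$ for every $\delta>0$. This holds for unweighted graphs. The proof starts from Khot's quasi-random PCP and is otherwise elementary. It does not use unique games.

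*Keywords:* Clustering; Minimum multicut; Hardness of approximation; Vertex expansion

## 1. Introduction

Suppose that some pairs in a collection of items have been judged similar, and some other pairs dissimilar. We record the judgments as the positive and negative edges of a graph on $n$ vertices. A clustering *disagrees* with a positive edge that it cuts, and with a negative edge that it does not cut. The problem MinDisAgree, studied by Bansal et al. [4], asks for a clustering with the fewest disagreements. The number of clusters is unrestricted.

When every pair has been judged, the problem has a constant factor approximation. When judgments may be missing, it is equivalent to *minimum multicut*: given an undirected graph and a list of demand pairs, delete as few edges as possible so that no demand pair stays connected. Charikar et al. [8] gave an $O(\log n)$ approximation for this general case. They pointed out that doing better would settle a major open problem about multicut.

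There was reason to hope for a better algorithm. Sparsest cut and Min-UnCut once had logarithmic ratios too, and both now have ratio $O(\sqrt{\log n})$ [1,3,7]. The latter problem is equivalent to MinDisAgree with at most two clusters. We prove that, under a standard complexity assumption, no improvement of this kind is possible when the number of clusters is free.

### 1.1. Previous and related work

The $O(\log n)$ approximation for multicut is due to Garg et al. [14]. It was carried over to MinDisAgree in [8,12], and reductions in both directions between the two problems appear in [12]. The natural linear program has integrality gap $\Omega(\log n)$, and so does a natural semidefinite program [1].

Hardness results have lagged far behind these gaps. Charikar et al. [8] showed that it is NP-hard to beat the factor $29/28$. Chawla et al. [9] and Khot and Vishnoi [16] excluded every constant factor under the Unique Games Conjecture, a proof of which was recently announced [18]. A quantitatively stronger conjecture gives hardness $\Omega(\sqrt{\log\log n})$ [9]. Much larger factors are known for *directed* multicut [11].

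Our starting point is the quasi-random PCP of Khot [15]. It was designed to rule out approximation schemes for bisection, dense subgraphs and bicliques; see also [2]. We view it as a small gap for bipartite vertex expansion, a problem also known as minimum $k$-union [10]. Manurangsi [17] obtained large gaps of this kind from the Small Set Expansion Hypothesis.

### 1.2. Our results

*Hardness in general graphs:* Assume that for some $\delta>0$, SAT has no randomized algorithm with running time $2^{s^\delta}$. This is the assumption of [15], and it follows from the randomized Exponential Time Hypothesis. We prove that for every $\varepsilon>0$, no randomized quasi-polynomial time algorithm approximates unweighted MinDisAgree or unweighted multicut within $(\log n)^{1-\varepsilon}$ (Theorem 5).

Region growing therefore has the optimal exponent, and both problems are strictly harder to approximate than sparsest cut and Min-UnCut. The theorem does not exclude smaller savings, such as a ratio of $\log n/\log\log n$.

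*Techniques:* One operation is used three times. We treat the two sides of a bipartite graph as alphabets, and join two words when the shorter can be matched to a subsequence of the longer. The first use turns a small expansion gap into a large constant gap. The second makes the gap almost as large as the densities permit. The third yields a multicut instance. In the *no* case, any cheap solution of this instance would have to break a Hamming graph into exponentially small pieces, and the edge-isoperimetric inequality makes that expensive.

Several ideas come from earlier work. Amplification by graph products is classical [5,15]. The letter-by-letter density increments in Lemmas 1 and 5 follow the pattern of Frankl and Rödl [13]. Tracking the coordinates of a tuple that fall in a planted set is a device of Raghavendra and Steurer [20]. The plan of forming rare conjunctions and then counting them was suggested by the proof outline in [19], though no result of [18,19] is used.

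### 1.3. Organization

Section 2 introduces the expansion problem and amplifies its gap to any constant. Section 3 makes the gap almost optimal. Section 4 gives the reduction to multicut and MinDisAgree.

## 2. Expansion in bipartite graphs

All finite sets carry the uniform distribution, and $\mu(S)$ is the density of $S$ in its ground set. In a bipartite graph, $\Gamma(S)$ is the set of neighbors of $S$, and densities are taken within a side. We write $\log$ for the base 2 logarithm, $[h]=\{1,\dots,h\}$, and $z_+=\max\{z,0\}$.

### 2.1. The starting gap

Fix rational constants $0<\beta_1<\beta_0<1$ and $0<\alpha_0<\alpha_1<1$. An instance of GapExpansion is a bipartite graph with sides $P_0$ and $Q_0$, promised to be of one of two kinds.

- *Yes:* some $S\subseteq P_0$ has $\mu(S)\ge\beta_0$ and $\mu(\Gamma(S))\le\alpha_0$.
- *No:* every $S\subseteq P_0$ with $\mu(S)\ge\beta_1$ has $\mu(\Gamma(S))\ge\alpha_1$.

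Replacing every vertex of one side by the same number of twins preserves both cases. We therefore assume that each side has $N$ vertices and that $N$ is large.

The following is the only external result needed for our main theorem.

**Theorem 1** (Khot [15]). *For every $\delta>0$ there are an integer $d$ and a randomized algorithm with the following behavior. Given a SAT formula of size $s$, it runs in time $2^{O(s^\delta)}$ and outputs a hypergraph whose hyperedges, possibly repeated, have at most $d$ vertices. With probability at least $2/3$:*

(i) *if the formula is satisfiable, some set of half the vertices contains at least a fraction $\frac32\,2^{-d}$ of the hyperedges;*

(ii) *otherwise, every set of half the vertices contains at most a fraction $2^{-d}+2^{-20d}$ of the hyperedges.*

The vertices are the positions of the proof, and the hyperedges are the query sets of the verifier. Khot's bound in (i) is $(1-O(1/d))2^{1-d}$ with $d$ large; we have stated only what we use.

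**Observation 1.** *Let $P_0$ be the hyperedges and $Q_0$ the vertices, joined by incidence. Cases* (i) *and* (ii) *give yes and no instances of* GapExpansion *with*
$$\beta_0=\tfrac32\,2^{-d},\qquad \beta_1=\tfrac54\,2^{-d},\qquad \alpha_0=\tfrac12,\qquad \alpha_1=\tfrac12+\tfrac1{20d}.$$

**Proof.** Case (i) is immediate. In case (ii), suppose that $\mu(\Gamma(S))<\alpha_1$. If $\Gamma(S)$ has at most half the vertices, enlarge it to exactly half. Otherwise discard uniformly random vertices from it until half remain. Each vertex is discarded with probability at most $1/(10d)$, so for some outcome the remaining set contains at least $9/10$ of the hyperedges in $S$. Either way $\frac9{10}\mu(S)\le 2^{-d}+2^{-20d}$, and hence $\mu(S)<\beta_1$. □

### 2.2. Words and subsequences

Given a bipartite graph, let $u$ be a word over one side and $v$ a word over the other. We say that $u$ *embeds* in $v$ if there are positions $i_1<\dots<i_{|u|}$ such that $u_j$ is adjacent to $v_{i_j}$ for every $j$.

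**Lemma 1.** *Consider a bipartite graph with sides $P$ and $Q$, in which every subset of $P$ of density at least $b>0$ has a neighborhood of density at least $\theta$. Let $0<\tau<1$, let $\ell,j\ge0$ be integers, and suppose that $S\subseteq P^{\ell+j}$ satisfies*
$$\mu(S)\,\tau^{\ell}\left(\frac{1-\tau}{b}\right)^{j}\ge1. \tag{1}$$
*Then at least a fraction $\theta^\ell$ of the words in $Q^\ell$ embed in some word of $S$.*

**Proof.** We use induction on $\ell+j$. If $\ell=0$, the claim holds because $S$ is nonempty. If $\ell\ge1$, then (1) forces $j\ge1$. Let $S_p$ be the set of words $v$ with $pv\in S$, and let
$$G=\{p\in P:\mu(S_p)\ge\tau\mu(S)\}.$$

Suppose that $\mu(G)\ge b$. For each $q\in\Gamma(G)$, choose a neighbor $p\in G$. The set $S_p$ satisfies (1) with parameters $(\ell-1,j)$. Hence at least a fraction $\theta^{\ell-1}$ of the words beginning with $q$ embed in a word of $S$. Since $\mu(\Gamma(G))\ge\theta$, the claim follows.

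Suppose instead that $\mu(G)<b$. Letters outside $G$ contribute at most $\tau\mu(S)$ to the average $\mu(S)=\mathbb E_p\,\mu(S_p)$. So some $p\in G$ has $\mu(S_p)\ge(1-\tau)\mu(S)/b$. This set satisfies (1) with parameters $(\ell,j-1)$, and a word that embeds in $v$ also embeds in $pv$. □

### 2.3. A large constant gap

**Lemma 2.** *For every integer $K\ge2$ there is a rational constant $0<\beta\le1/K$ with the following property. From an instance of* GapExpansion *we can construct in polynomial time a bipartite graph $H_1$, with sides $P$ and $W$, and a map $\pi:W\to P$. The fibers of $\pi$ all have the same size, each $w$ is adjacent to $\pi(w)$, and:*

(i) *in the yes case, some $P^*\subseteq P$ has $\mu(P^*)\ge\beta$ and $\mu(\Gamma(P^*))\le3\beta$;*

(ii) *in the no case, every $Z\subseteq P$ with $\mu(Z)\ge\beta/K$ has $\mu(\Gamma(Z))\ge K\beta$.*

**Proof.** Choose $\tau\in(0,1)$ so that $\gamma=(1-\tau)/\beta_1$ exceeds $1/\beta_0$. Then choose positive integers $c$ and $\ell$ with
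$$\tau\beta_0(\gamma\beta_0)^c\ge2,\qquad \beta_0^{c+1}\le\alpha_0,\qquad 2^\ell\ge K,\qquad(\alpha_1/\alpha_0)^\ell\ge2K.$$
Put $\beta=\beta_0^{(c+1)\ell}$ and $\alpha=\alpha_0^\ell$. Then $\beta\le\alpha\le1/(2K)$.

Let $P=P_0^{(c+1)\ell}$ and $Q=Q_0^\ell$. Form an auxiliary graph by joining $p\in P$ to $q\in Q$ when $q$ embeds in $p$.

In the yes case, let $S\subseteq P_0$ be the promised set. Then $S^{(c+1)\ell}$ has density at least $\beta$, and its neighbors lie in $\Gamma(S)^\ell$, which has density at most $\alpha$. Let $P^*$ be a subset of $S^{(c+1)\ell}$ with density between $\beta$ and $2\beta$. It exists because $N$ is large.

In the no case, any $Z\subseteq P$ of density at least $\beta/K\ge\beta2^{-\ell}$ satisfies
$$\mu(Z)\,\tau^\ell\gamma^{c\ell}\ge\left(\tfrac12\tau\beta_0(\gamma\beta_0)^c\right)^\ell\ge1.$$
By Lemma 1, its neighborhood in $Q$ has density at least $\alpha_1^\ell\ge2K\alpha$.

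Now let $h=\lceil\alpha/\beta\rceil\le2\alpha/\beta$ and $W=[h]\times P\times Q$. In $H_1$, join $(i,p',q)$ to $p$ if $p=p'$, or if $i=1$ and $q$ embeds in $p$. Set $\pi(i,p',q)=p'$. The neighborhood of $P^*$ in $H_1$ has density at most $2\beta+\alpha/h\le3\beta$. In the no case, that of $Z$ has density at least $2K\alpha/h\ge K\beta$. □

## 3. An almost optimal expansion gap

The gap in Lemma 2 may be a very small power of $1/\beta$, and we need the power to be close to one. That is, in the yes case a set of density about $1/R$ should have a neighborhood of density not much more than $1/R$. In the no case such a set should have a neighborhood of constant density.

### 3.1. Embeddings with deletions

Fix an integer $L\ge20$, and apply Lemma 2 with $K=2^{22L^2}$, so that $\ln K\ge15L^2$. From now on, implied constants may depend on $L$ and on the four constants of GapExpansion. For a large integer $t$, put
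$$k=Lt,\qquad m_0=\lceil2^{-L}/\beta\rceil,\qquad m=km_0,\qquad\sigma=3L/m_0.$$
Since $\beta\le1/K\le 2^{-L}$, we have
$$2^{-L}\le m_0\beta\le2^{1-L},\qquad\beta\le\sigma\le3L2^L\beta\le\frac{K\beta}{10}\le\frac1{10}. \tag{2}$$

The graph $H_2$ has sides $P^m$ and $W^{12m}$. It joins $u\in P^m$ to $v\in W^{12m}$ if, after at most $t$ of its letters are deleted, $u$ embeds in $v$ with respect to $H_1$.

Here is the intuition. A natural attempt at a poorly expanding set is to take the words $u$ with unusually many letters from some $Z\subseteq P$. If $Z$ is much sparser than $\beta$, these letters are few enough to delete. If $Z$ is much denser, the extra length of $v$ accommodates them. Only densities comparable to $\beta$ remain, and there Lemma 2 distinguishes the two cases.

#### 3.1.1. The yes case

**Lemma 3.** *In the yes case, some $S^*\subseteq P^m$ has density at least $2^{-(L+1)k}$ and a neighborhood in $H_2$ of density at most $2^{-(L-10)k}$.*

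**Proof.** Divide the $m$ positions into $k$ blocks of length $m_0$. Let $S^*$ consist of the words that have a letter of $P^*$ in every block. By (2), a random block has such a letter with probability at least $1-\exp(-2^{-L})\ge2^{-L-1}$. This gives the first bound.

A neighbor of $S^*$ has at least $k-t$ positions holding letters of $\Gamma(P^*)$. We have $k-t\ge k/2$ and $\beta m\le k2^{1-L}$. So the density of such words is at most
$$\binom{12m}{k-t}(3\beta)^{k-t}\le\left(\frac{36e\beta m}{k-t}\right)^{k-t}\le\left(144e\,2^{-L}\right)^{k-t}\le2^{-(L-9)(k-t)}.$$
Finally, $(L-9)(k-t)=(L-9)(1-1/L)k\ge(L-10)k$. □

#### 3.1.2. The no case

We first analyze a single letter.

**Lemma 4.** *In the no case, let $f:P\to[0,\infty)$ and $g:W\to[0,\infty)$ both have mean $1$. Then at least one of the following holds:*

(a) *$f(p)\ge K$ for some $p$;*

(b) *$g(w)\ge1+\sigma$ for some $w$;*

(c) *$f(p)g(w)\ge1-3\sigma$ for some edge $pw$ of $H_1$.*

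**Proof.** Suppose that (a) and (b) fail. Since $g$ has mean $1$,
$$\mathbb E\,(1-g)_+=\mathbb E\,(g-1)_+\le\sigma. \tag{3}$$
Let $Z=\{p:f(p)\ge2\}$.

If $\mu(Z)\ge\beta/K$, then $\mu(\Gamma(Z))\ge K\beta>2\sigma$, by Lemma 2 and (2). By (3), the set where $g\le\frac12$ has density at most $2\sigma$. So some $w\in\Gamma(Z)$ has $g(w)>\frac12$, and (c) holds.

If $\mu(Z)<\beta/K$, put $\tilde f=\min\{f,2\}$. Then $\mathbb E\tilde f\ge1-K\mu(Z)\ge1-\sigma$. When $w$ is uniform, so is $\pi(w)$. Therefore
$$\mathbb E_w\big[\tilde f(\pi(w))\,g(w)\big]\ge\mathbb E\tilde f-2\,\mathbb E\,(1-g)_+\ge1-3\sigma.$$
Hence (c) holds for some $w$ and $p=\pi(w)$. □

**Lemma 5.** *In the no case, any $S\subseteq P^m$ and $T\subseteq W^{12m}$ with $\mu(S)\mu(T)\ge2^{-3Lk}$ are joined by an edge of $H_2$.*

**Proof.** We grow a prefix $u$ over $P$ and a prefix $v$ over $W$, starting from empty words. Let $F(u)$ be the fraction of completions of $u$ that lie in $S$. Let $G(v)$ be the fraction of completions of $v$ that lie in $T$. Initially $F(u)G(v)\ge e^{-3Lk}=e^{-\sigma m}$.

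While $|u|<m$ and $|v|<12m$, apply Lemma 4 to
$$f(p)=F(up)/F(u),\qquad g(w)=G(vw)/G(v),$$
and take one step according to an alternative that holds.

- In case (a), append $p$ to $u$ and mark it for deletion.
- In case (b), append $w$ to $v$ and leave it unmatched.
- In case (c), append $p$ to $u$ and $w$ to $v$, and match them.

These steps multiply $F(u)G(v)$ by at least $K$, $e^{\sigma/2}$ and $e^{-4\sigma}$, respectively; here we use $\sigma\le1/10$. In particular the product stays positive. It never exceeds $1$, and there are at most $m$ steps of type (c). So the numbers $n_a$ and $n_b$ of steps of the first two types always satisfy
$$n_a\ln K+n_b\,\sigma/2\le5\sigma m=15Lk.$$
It follows that $n_b\le10m$ and $n_a\le15Lk/\ln K\le t$.

Thus $|v|\le11m$ throughout, and the process stops with $|u|=m$. Since $F(u)>0$, we have $u\in S$. Since $G(v)>0$, the prefix $v$ extends to a word of $T$. After its $n_a\le t$ marked letters are deleted, $u$ embeds in that word. □

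### 3.2. Making the graph sparse

The reduction to multicut also needs each long word to have few neighbors. We arrange this by attaching tags, and then summarize the section.

**Theorem 2.** *Let $L\ge20$, let $t$ be sufficiently large, and put $R=2^{L(L+2)t}$. From an instance of* GapExpansion *we can construct a bipartite graph $H_3$ with sides $A$ and $B$, in time polynomial in its size, such that*
$$\log|A|,\ \log|B|=O(\log R\,\log N+\log^2R).$$
*Each vertex of $A$ is adjacent to at most a fraction $1/(2R^2)$ of $B$, and:*

(i) *in the yes case, some $B^*\subseteq B$ has $\mu(B^*)\ge(2\ln R)/R$ and $\mu(\Gamma(B^*))\le R^{-1+12/L}$;*

(ii) *in the no case, every $T\subseteq A$ with $\mu(T)\ge\frac18$ has $\mu(\Gamma(T))\ge1-1/(2R)$.*

**Proof.** Note that $R=2^{(L+2)k}$ and $m=O(\log R)$. Let $r=\lceil16\ln(4R)\rceil$, and put
$$A=W^{12m}\times[R^3],\qquad B=P^m\times[R^3]^r.$$
Join $(v,i)$ to $(u,i_1,\dots,i_r)$ when $uv$ is an edge of $H_2$ and $i\in\{i_1,\dots,i_r\}$. Adjacency can be tested by dynamic programming. The size bounds hold because $|P|$ and $|W|$ are polynomial in $N$. A vertex of $A$ is adjacent to at most a fraction $r/R^3\le1/(2R^2)$ of $B$.

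In the yes case, take $B^*=S^*\times[R^3]^r$. By Lemma 3, its density is at least $2^k/R$, which exceeds $(2\ln R)/R$ for large $t$. Its neighborhood has density at most $2^{12k}/R\le R^{-1+12/L}$.

In the no case, let $T_i=\{v:(v,i)\in T\}$, and call $i$ *heavy* if $\mu(T_i)\ge1/16$. At least $1/16$ of the tags are heavy. So a random list of $r$ tags contains no heavy tag with probability at most $e^{-r/16}\le1/(4R)$.

If $i$ is heavy, then by Lemma 5 the words of $P^m$ with no neighbor in $T_i$ have density less than $16\cdot2^{-3Lk}\le1/(4R)$. Adding the two bounds proves (ii). □

## 4. Hardness of approximation

### 4.1. Minimum multicut

We regard a multicut as a partition of the vertices that separates every demand pair. Its cost is the weight of the edges between different parts.

Take the graph $H_3$ of Theorem 2, and let $X=A^{2R}$ and $Y=B^R$. Our instance has vertex set $X\times Y$. We call $\{x\}\times Y$ the *row* of $x$.

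- *Demands.* Two distinct vertices $(x_1,y_1)$ and $(x_2,y_2)$ form a demand pair if $y_2$ embeds in $x_1$, or $y_1$ embeds in $x_2$.
- *Edges.* Choose $x\in X$ and $y,y'\in Y$ uniformly and independently. Obtain $x'$ from $x$ by putting a uniformly random letter in a uniformly random position. The weight of a pair of distinct vertices is the probability that it equals $\{(x,y),(x',y)\}$, plus the probability that it equals $\{(x,y),(x,y')\}$.

If $\chi$ assigns each vertex to its part, then
$$\operatorname{cost}(\chi)=\Pr[\chi(x,y)\ne\chi(x',y)]+\Pr[\chi(x,y)\ne\chi(x,y')]. \tag{4}$$

The second term forces a cheap solution to keep most rows nearly intact, so that it essentially partitions $X$. The demands then require each part of $X$ to have few words embedded in its members. In the no case only tiny parts have this property. The following standard isoperimetric inequality shows that tiny parts are expensive. We include the usual entropy proof (compare [6, Chapter 4]).

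**Lemma 6.** *For every nonempty $S\subseteq X$,*
$$\Pr[x'\notin S\mid x\in S]\ge\frac{\log(1/\mu(S))}{4R\log|A|}.$$

**Proof.** Put $q=|A|\ge2$, and let $x$ be uniform in $S$. Let $p_i(x)\in[1/q,1]$ be the fraction of letters that keep $x$ in $S$ when placed in position $i$. The entropy of $x_i$ given all the other letters is $\mathbb E\log(qp_i(x))$. By the chain rule, and because conditioning reduces entropy, these $2R$ entropies sum to at most $\log|S|$. Hence
$$\sum_{i=1}^{2R}\mathbb E\log(1/p_i(x))\ge\log(1/\mu(S)).$$
By convexity, for $p\in[1/q,1]$ we have
$$\log(1/p)\le\frac{1-p}{1-1/q}\log q\le2(1-p)\log q.$$
The probability in the statement is $\frac1{2R}\sum_i\mathbb E(1-p_i(x))$, so the lemma follows. □

**Theorem 3.** *In the yes case, the instance has a multicut of cost at most $6R^{-1+12/L}$. In the no case, every multicut costs at least $1/(18\log|A|)$.*

**Proof.** *(i) The yes case.* Let $A^*=\Gamma(B^*)$. The *signature* of $x\in X$ is obtained by replacing each letter outside $A^*$ with a blank. Call $(x,y)$ *safe* if some letter of $y$ lies in $B^*$ and is adjacent to no letter of $x$. Put two safe vertices in the same part exactly when their first components have the same signature. Make every other vertex a singleton.

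We check that this is a multicut. Let $(x_1,y_1)$ and $(x_2,y_2)$ be safe vertices in the same part. Some letter $b\in B^*$ of $y_2$ is adjacent to no letter of $x_2$. All neighbors of $b$ lie in $A^*$, and $x_1$ has the same letters from $A^*$ as $x_2$. So $b$ is adjacent to no letter of $x_1$, and $y_2$ does not embed in $x_1$. By symmetry, the two vertices are not a demand pair.

For any $x$, the neighbors of its $2R$ letters make up at most a fraction $1/R$ of $B$. Each letter of a random $y$ therefore makes $(x,y)$ safe, independently, with probability at least $(2\ln R-1)/R\ge(\ln R)/R$. So a random vertex is unsafe with probability at most $1/R$.

The signatures of $x$ and $x'$ can differ only if the old or the new letter lies in $A^*$. The first term of (4) is thus at most $2\mu(A^*)+2/R$. Safe vertices in the same row share a part, so the second term is at most $2/R$. The total is at most $6R^{-1+12/L}$.

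*(ii) The no case.* Let $\chi$ be a multicut of cost $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ and $\kappa_2$ are the two terms of (4). Let $\bar\chi(x)$ be a part that contains the largest share of the row of $x$. Let $\rho(x)$ be the fraction of that row outside $\bar\chi(x)$.

Two independent vertices of the row lie in the same part with probability at most $1-\rho(x)$. Hence $\mathbb E\rho(x)\le\kappa_2$. Since $x'$ is also uniform,
$$\Pr[\bar\chi(x)\ne\bar\chi(x')]\le\kappa_1+2\,\mathbb E\rho(x)\le2\kappa. \tag{5}$$
Call $x$ *good* if $\rho(x)<\frac12$. By Markov's inequality, a random $x$ fails to be good with probability at most $2\kappa$. For each part $C$, let $S_C$ be the set of good $x$ with $\bar\chi(x)=C$.

**Claim.** *Every $S_C$ has density less than $2^{-R}$.*

Suppose not. Apply Lemma 1 to $H_3$ and $S_C$, with $\ell=j=R$, $b=\frac18$, $\tau=\frac12$ and $\theta=1-1/(2R)$. Condition (1) reads $\mu(S_C)\,2^{-R}4^R\ge1$, so it holds. Therefore at least a fraction $\theta^R\ge\frac12$ of the words in $Y$ embed in a word of $S_C$.

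Fix any $x_2\in S_C$. More than half of its row lies in $C$. So there is a vertex $(x_2,y_2)\in C$ such that $y_2$ embeds in some $x_1\in S_C$. More than half of the row of $x_1$ also lies in $C$, and $|Y|\ge2$. We can thus choose $(x_1,y_1)\in C$ different from $(x_2,y_2)$. These two vertices form a demand pair inside $C$, a contradiction. This proves the claim.

Consider the event that $x$ is good and $x'\notin S_{\bar\chi(x)}$. By the claim and Lemma 6, its probability is at least $(1-2\kappa)/(4\log|A|)$. On this event, either $\bar\chi(x')\ne\bar\chi(x)$ or $x'$ is not good. By (5), its probability is at most $4\kappa$. Therefore
$$\kappa\ge\frac1{16\log|A|+2}\ge\frac1{18\log|A|}.\qquad\square$$

### 4.2. MinDisAgree in general graphs

It remains to choose $R$ and remove the weights. For the latter we use the parallel paths of [8, Theorem 8].

**Theorem 4.** *Let $0<\varepsilon<1$ and $L=\lceil20/\varepsilon\rceil$. For any choice of its four constants,* GapExpansion *has a deterministic reduction to unweighted multicut, and one to unweighted* MinDisAgree*, with the following properties for all sufficiently large $N$. The reduction runs in time $2^{(\log N)^{L+3}}$ and outputs an instance on $n$ vertices and a threshold $z$. The optimum is at most $z$ in the yes case, and greater than $z(\log n)^{1-\varepsilon}$ in the no case.*

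**Proof.** Choose the least $t$ for which $R=2^{L(L+2)t}$ is at least $(\log N)^L$. Then $R=O((\log N)^L)$. By Theorem 2, for large $N$,
$$\log|A|,\ \log|B|\le R^{2/L}/108. \tag{6}$$
The ratio between the two bounds of Theorem 3 is therefore at least $R^{1-14/L}$.

Let $n_0=|X||Y|$ and $D=2R|A||X||Y|^2\le n_0^2$. Multiplying all weights by $D$ makes them integers with sum at most $2D$. Replace an edge of weight $w$ by $w$ paths of length two, each with a new midpoint. This gives an unweighted multicut instance whose optimum is $D$ times the original optimum.

For MinDisAgree, label all these edges positive. For each demand pair, add $2D+1$ further paths of length two, each with one positive and one negative edge. Fix a clustering of the original vertices and place the midpoints optimally. A path of the first kind costs one if its ends are separated, and zero otherwise. A path of the second kind costs one if its ends are together, and zero otherwise. Separating all original vertices costs at most $2D$, so an optimal clustering separates every demand pair. The two unweighted instances thus have the same optimum.

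In both instances $n\le n_0^5$, and so by (6),
$$\log n\le5\,(2R\log|A|+R\log|B|)\le R^{1+2/L}=O((\log N)^{L+2}).$$
The construction takes time polynomial in $n_0$, which gives the time bound. Since $\varepsilon\ge20/L$, we also have
$$(\log n)^{1-\varepsilon}\le R^{1-18/L}<R^{1-14/L}.$$
The threshold $z=\lfloor6DR^{-1+12/L}\rfloor$ has the required properties. □

The exponent $L+3$ depends only on $\varepsilon$, and not on the constants of GapExpansion. This lets us take $\delta$ arbitrarily small in Theorem 1, and we obtain our main result.

**Theorem 5.** *Let $0<\varepsilon<1$. Suppose that unweighted* MinDisAgree *on general graphs, or unweighted undirected multicut, has a randomized $(\log n)^{1-\varepsilon}$ approximation algorithm with running time $2^{(\log n)^{O(1)}}$. Then for every $\delta'>0$, SAT formulas of size $s$ can be decided with bounded error in time $2^{O(s^{\delta'})}$.*

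**Proof.** Let the algorithm run in time $2^{O((\log n)^a)}$, where $a\ge1$. By repeating it and keeping the best solution, we may assume that it succeeds with probability at least $0.99$. Put $L=\lceil20/\varepsilon\rceil$ and $\delta=\delta'/(a(L+3))$.

Given a formula, apply Theorem 1 and Observation 1. This yields an instance of GapExpansion with $\log N=O(s^\delta)$. Apply Theorem 4, run the algorithm, and accept if it finds a solution of cost at most $z(\log n)^{1-\varepsilon}$.

The answer is correct with probability at least $0.99\cdot\frac23>0.6$, which repetition amplifies. The running time is $2^{O((\log N)^{a(L+3)})}=2^{O(s^{\delta'})}$. □

Both the randomness and the subexponential size of the reduction come from Theorem 1 alone. If GapExpansion is NP-hard for even one choice of constants, then Theorem 4 shows that a deterministic quasi-polynomial time $(\log n)^{1-\varepsilon}$ approximation would put NP in quasi-polynomial time.
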